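# Limit points of penalty alternating schemes for structured matrices with fixed eigenvalues: a short proof and two counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Chehab, Oviedo and Raydan proposed a penalty alternating scheme for constructing a symmetric matrix with given eigenvalues and some given entries. For nonzero eigenvalues, bounded orthogonality multipliers and vanishing steps, they proved that its limit points satisfy five Karush-Kuhn-Tucker (KKT) equations. We derive this conclusion from one inequality and an explicit choice of multipliers. We need only nonzero eigenvalues, penalty parameters tending to infinity, and a subsequence along which the iterates and the orthogonality multipliers converge. The same proof covers the proximal variant of the scheme. Stationarity also requires a support condition on one multiplier, which the original proof does not check, and we show that it can fail under all the original hypotheses. A second example shows that, for the proximal variant, bounding the multipliers of the linear constraints instead does not ensure feasibility.

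**Keywords:** inverse eigenvalue problems, orthogonal group, quadratic penalty, alternating minimization, KKT conditions

**AMS Subject Classification:** 15A29, 65F18, 90C30

## 1 Introduction

Let $D$ be a real diagonal matrix of order $n$. We look for a symmetric matrix $X^\top DX$, with $X$ orthogonal, that takes given values at a given set of positions and preferably does not vanish at certain others. Chehab, Oviedo and Raydan [2] model this task as an optimization problem with two blocks of variables. Their penalty alternating scheme minimizes once in each block and then increases a penalty parameter.

Their main convergence result is [2, Theorem 5.3]. It assumes that $D$ is nonsingular, that the multipliers of the orthogonality constraint are bounded, and that consecutive iterates of the second block approach each other. It concludes that limit points are KKT points. This conclusion has two readings.

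* It may mean that the five KKT equations [2, (17a)-(17e)] hold. This is what the proof in [2] establishes. We prove it in full in Theorem 3.1, under fewer hypotheses.
* It may also include a support condition on one multiplier, which [2] states when introducing the Lagrangian but does not verify. In this reading the theorem is false (Example 4.1).

The argument in [2] obtains feasibility from a chain of estimates that uses the hypothesis on consecutive iterates. It then builds three sequences of multipliers and passes to the limit in each. For a proximal variant, it adds a boundedness result and a descent estimate. Our proof treats both schemes at once and rests on two observations. First, the second minimization cannot increase the constraint violation. Second, the five equations have an explicit solution at every feasible point. We know of no proof of the theorem other than that of [2], and we use none of the lemmas of that paper.

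Several earlier works are relevant. Structured inverse eigenvalue problems are surveyed in [4], and a derivative-free approach to the present one appears in [1]. Alternation between a spectral constraint and an affine one is used in the lift and projection method of Chen and Chu [3]. Dividing an optimality condition by the penalty parameter to obtain feasibility is classical [9, Theorem 17.2], and is also done in [2]. Penalty decomposition methods [5, 8] run an inner alternating loop for each value of the penalty parameter. When that loop is cut to one step, a fast-growing parameter can halt the iterates too early. This was shown for convex problems by Lin, Chen and Ma [7, Theorem 3] and by Li, Fang and Lin [6, Section 3], and our counterexamples exploit the same mechanism.

Section 2 describes the schemes, and Section 3 contains the whole proof of the main theorem. Section 4 examines the support condition, and Section 5 discusses the statement made in [2] for the proximal variant. Section 6 concludes. All references to [2] are to its second HAL version, which we have not compared with the journal version.

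## 2 Penalty alternating minimization methods

We write $\mathcal O(n)$ for the orthogonal group, $\circ$ for the Hadamard product, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm. Let $I_{knw}$ and $I_{nz}$ be disjoint symmetric sets of positions. A symmetric matrix $A$ carries the prescribed values on $I_{knw}$. The operator $\mathcal P$ keeps the entries in $I_{knw}$ and sets the others to zero. The matrix $Q$ equals $1$ on $I_{nz}$ and $0$ elsewhere. Put

$$\Phi(X)=X^\top DX,\qquad F(X)=-\|Q\circ\Phi(X)\|_F^2,\qquad \mathcal A=\{Y\in\mathbb R^{n\times n}:\mathcal P[Y-A]=0\}.$$

The model [2, (7)] is

$$\min_{X,Y}\ F(X)\quad\text{s.t.}\quad X\in\mathcal O(n),\quad Y\in\mathcal A,\quad Y=\Phi(X). \tag{1}$$

Given $Y_0$ and parameters $\mu_k>0$, $\alpha_k\ge0$, consider the iteration

$$X_{k+1}\in\arg\min_{X\in\mathcal O(n)}\ F(X)+\frac{\mu_k}{2}\|\Phi(X)-Y_k\|_F^2, \tag{2a}$$

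$$Y_{k+1}=\arg\min_{Y\in\mathcal A}\ \frac{\mu_k}{2}\|Y-\Phi(X_{k+1})\|_F^2+\frac{\alpha_k}{2}\|Y-Y_k\|_F^2. \tag{2b}$$

In [2], $\mu_k=\rho^k$ with $\rho>1$. The choice $\alpha_k=0$ gives the basic scheme [2, (9)], and $\alpha_k>0$ gives the proximal variant [2, (14)].

As in [2, (18)], the orthogonality multiplier $\Theta_k$ is the unique matrix satisfying

$$\nabla F(X_k)-X_k\Theta_k+2\mu_{k-1}DX_k\big(\Phi(X_k)-Y_{k-1}\big)=0. \tag{3}$$

When $Y_{k-1}$ is symmetric, this is the Lagrange condition of (2a), and $\Theta_k$ is symmetric.

It remains to record the gradient of $F$.

**Lemma 2.1** *For every $X$, we have $\nabla F(X)=-4DX\,(Q\circ\Phi(X))$.*

**Proof.** The matrix $S=Q\circ\Phi(X)$ is symmetric and $Q\circ S=S$. Hence the derivative of $F$ at $X$ in the direction $Z$ is $-2\langle S,X^\top DZ+Z^\top DX\rangle=-4\langle DXS,Z\rangle$. ■

This corrects a missing transposition in the formula of [2, Lemma 2.1].

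## 3 Convergence analysis

Problem (1) has the Lagrangian

$$\mathcal L=F(X)-\tfrac12\langle\Lambda,X^\top X-I\rangle-\langle\hat\Lambda,\mathcal P[Y-A]\rangle-\langle\tilde\Lambda,Y-\Phi(X)\rangle. \tag{4}$$

We say that $(X,Y)$ *satisfies the KKT equations* if there are matrices $\Lambda=\Lambda^\top$, $\hat\Lambda$ and $\tilde\Lambda$ such that

$$\nabla F(X)-X\Lambda+DX(\tilde\Lambda^\top+\tilde\Lambda)=0, \tag{5a}$$

$$\hat\Lambda+\tilde\Lambda=0, \tag{5b}$$

$$X^\top X=I,\qquad \mathcal P[Y-A]=0,\qquad Y=\Phi(X). \tag{5c}$$

These are the five equations [2, (17a)-(17e)].

**Theorem 3.1** *Let $D$ be nonsingular, and let $\{(X_k,Y_k)\}$ be generated by (2a)-(2b) from any $Y_0$, with any $\alpha_k\ge0$ and with $\mu_k\to\infty$. If $(X_*,Y_*,\Theta_*)$ is a limit point of $\{(X_k,Y_k,\Theta_k)\}$, then $(X_*,Y_*)$ satisfies the KKT equations.*

**Proof.** For $k\ge2$, the matrix $Y_{k-1}\in\mathcal A$ is a candidate in the problem that defines $Y_k$, and its proximal term is zero. This gives the inequality in

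$$\|\Phi(X_k)-Y_k\|_F\ \le\ \|\Phi(X_k)-Y_{k-1}\|_F\ =\ \frac{\big\|D^{-1}\big(X_k\Theta_k-\nabla F(X_k)\big)\big\|_F}{2\mu_{k-1}}, \tag{6}$$

and the equality follows from (3) because $X_k$ is orthogonal. Along a subsequence converging to $(X_*,Y_*,\Theta_*)$, the numerator converges and the denominator tends to infinity. Thus $Y_*=\Phi(X_*)$. Since $\mathcal O(n)$ and $\mathcal A$ are closed, (5c) holds. By Lemma 2.1, the multipliers

$$\Lambda=0,\qquad \tilde\Lambda=2\,Q\circ Y_*,\qquad \hat\Lambda=-\tilde\Lambda$$

satisfy (5a) and (5b). ■

Taking $\alpha_k=0$ and $\mu_k=\rho^k$ gives the conclusion proved in [2, Theorem 5.3]. The hypotheses made there that $\{\Theta_k\}$ is bounded and that $\|Y_{k+1}-Y_k\|_F\to0$ have not been used.

**Remark 3.2** Nonsingularity of $D$ is a standing assumption in [2, Remark 5.2], where it is arranged by shifting the spectrum beforehand. It cannot be dropped. Take $D=\operatorname{diag}(1,0)$ and $Q=0$, and prescribe only $A_{22}=1/2$. Then $X_k=I$, $Y_k=\operatorname{diag}(1,1/2)$ is a run of the scheme with $\Theta_k=0$ and $Y_k\ne\Phi(X_k)$.

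## 4 Stationarity and the support condition

The last step of the proof applies at any feasible point, so the KKT equations are equivalent to feasibility. The reason is that $\nabla_Y\mathcal L=-\mathcal P[\hat\Lambda]-\tilde\Lambda$. Equation (5b) expresses $\nabla_Y\mathcal L=0$ once we add the *support condition*

$$\hat\Lambda=\mathcal P[\hat\Lambda]. \tag{7}$$

We call $(X,Y)$ *stationary* if (5a)-(5c) hold with multipliers that also satisfy (7). No proof can add (7) to the conclusion of [2, Theorem 5.3], as we now show.

**Example 4.1** Let $D=\operatorname{diag}(2,1,1)$ and $I_{nz}=\{(1,2),(2,1)\}$. Prescribe zeros at $(1,3)$, $(2,3)$, $(3,1)$ and $(3,2)$. If $x^\top$ is the first row of $X\in\mathcal O(3)$, then

$$\Phi(X)=I+xx^\top,\qquad F(X)=-2x_1^2x_2^2.$$

Define

$$u(s)=\big(\cos(\tfrac\pi4+\tfrac s2),\ \sin(\tfrac\pi4+\tfrac s2),\ 0\big)^\top,\qquad M(s)=I+u(s)u(s)^\top\in\mathcal A.$$

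Run the basic scheme with $\mu_k=\rho^k$, for any $\rho>1$, from $Y_0=M(s_0)$ with $0<s_0<\pi/2$.

*The iterates.* Suppose that $Y_k=M(s_k)$ with $0<s_k<\pi/2$. Write the unit vector $x$ as $r\,u(s)+x_3e_3$ with $0\le r\le1$. The objective of (2a) becomes

$$\mu_k-\tfrac12r^4\cos^2s-\mu_kr^2\cos^2\tfrac{s-s_k}{2}.$$

Its minimum is less than $\mu_k$. Hence every minimizer has $r=1$, and its angle $s$ maximizes

$$h(s)=\cos^2s+\mu_k(\cos s\cos s_k+\sin s\sin s_k).$$

Replacing a negative $\cos s$ or $\sin s$ by its absolute value increases $h$. Since $M$ is $2\pi$-periodic, we may therefore take $s\in[0,\pi/2]$. The derivative $h'(s)=\mu_k\sin(s_k-s)-\sin2s$ is positive at $0$ and negative on $[s_k,\pi/2]$. So $\Phi(X_{k+1})=M(s_{k+1})$ with $0<s_{k+1}<s_k$ and $h'(s_{k+1})=0$. This matrix lies in $\mathcal A$, so it equals $Y_{k+1}$. Moreover,

$$\mu_k(s_k-s_{k+1})\le2\mu_k\sin(s_k-s_{k+1})=2\sin2s_{k+1}\le4s_{k+1}. \tag{8}$$

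It follows that $s_k$ decreases to a limit $s_*$ with

$$0<s_0\prod_{k\ge0}(1+4\rho^{-k})^{-1}\le s_*<\pi/2.$$

*The hypotheses hold.* Since $Y_k\to M(s_*)$, we have $\|Y_{k+1}-Y_k\|_F\to0$. By (8), the quantity

$$\mu_k\|\Phi(X_{k+1})-Y_k\|_F=\sqrt2\,\mu_k\sin\tfrac{s_k-s_{k+1}}2$$

is bounded. Hence $\{\Theta_k\}$ is bounded by (3), and $\{(X_k,Y_k,\Theta_k)\}$ has limit points.

*No limit point is stationary.* Every limit point has $\Phi(X_*)=Y_*=M(s_*)$. Let $R(t)$ be the rotation about $e_3$ that sends $u(s)$ to $u(s+t)$. The curve $t\mapsto(X_*R(t)^\top,M(s_*+t))$ is feasible. Along it, for any multipliers,

$$\mathcal L=F=-\tfrac12\cos^2(s_*+t).$$

The derivative at $t=0$ is $\frac12\sin2s_*\ne0$. But (5a), (5b) and (7) would force the gradient of $\mathcal L$ in $(X,Y)$ to vanish at $(X_*,Y_*)$. ■

The next result recovers the multipliers used in [2], by the limiting argument used there, and determines when they satisfy (7). The scaled step in its statement is the analogue of the residual monitored in [7, Section 4].

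**Proposition 4.2** *In the setting of Theorem 3.1, assume that $\alpha_0=0$ or that $Y_0$ is symmetric. Let $\mathcal K$ index a subsequence converging to $(X_*,Y_*,\Theta_*)$. Then $G_k=\mu_{k-1}(\Phi(X_k)-Y_{k-1})$ has a limit $G_*$ along $\mathcal K$, and (5a)-(5c) hold at $(X_*,Y_*)$ with $\Lambda=\Theta_*$ and $\tilde\Lambda=-\hat\Lambda=G_*$. These multipliers satisfy (7) if and only if*

$$\lim_{k\in\mathcal K}\ (\mu_{k-1}+\alpha_{k-1})\|Y_k-Y_{k-1}\|_F=0.$$

**Proof.** Problem (2b) separates entrywise. This shows that $Y_k$ is symmetric for $k\ge1$, and that

$$G_k-\mathcal P[G_k]=(\mu_{k-1}+\alpha_{k-1})(Y_k-Y_{k-1}),\qquad k\ge2. \tag{9}$$

In particular, $G_k$ and $\Theta_k$ are symmetric for $k\ge2$. By (3), $G_k=\frac12X_k^\top D^{-1}(X_k\Theta_k-\nabla F(X_k))$, which converges along $\mathcal K$. The limit of (3) is (5a), and the limit of (9) gives the criterion. Equation (5b) holds by definition, and (5c) by Theorem 3.1. ■

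The criterion can be met by slowing the growth of $\mu_k$. The idea of making $\sum\mu_k^{-1}$ diverge comes from [7, Theorem 2].

**Corollary 4.3** *Let $D$ be nonsingular, $\alpha_k=0$ and $\mu_k=k+1$. If $\{\Theta_k\}$ is bounded, then at least one limit point of $\{(X_k,Y_k)\}$ is stationary.*

**Proof.** Put $r_k=\|\Phi(X_k)-Y_k\|_F$, $d_k=\|Y_k-Y_{k-1}\|_F$ and $E_k=2F(X_k)+kr_k^2$. By (6), $r_k=O(1/k)$, so $\{(X_k,Y_k,\Theta_k)\}$ is bounded.

For $k\ge2$, the matrix $Y_k$ is the orthogonal projection of $\Phi(X_k)$ onto $\mathcal A$, which contains $Y_{k-1}$. Thus $\|\Phi(X_k)-Y_{k-1}\|_F^2=r_k^2+d_k^2$. Comparing $X_k$ with $X_{k-1}$ in (2a) gives

$$kd_k^2\le E_{k-1}-E_k+r_{k-1}^2.$$

Since $E_k$ is bounded below, $\sum kd_k^2<\infty$. As $\sum 1/k$ diverges, $kd_k\to0$ along a subsequence. Apply Proposition 4.2 to a convergent subsequence of it. ■

## 5 The proximal variant

Theorem 3.1 already covers every choice of proximal parameters. The statement of [2, Theorem 5.6], however, concerns limit points of $\{(X_k,Y_k,\hat\Theta_k)\}$. It assumes that $\|Y_0\|_F\le3\|D\|_F$ and that the multipliers of (2b),

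$$\hat\Theta_k=\mu_{k-1}(Y_k-\Phi(X_k))+\alpha_{k-1}(Y_k-Y_{k-1}),$$

are bounded. These assumptions do not imply $Y_*=\Phi(X_*)$.

**Example 5.1** Keep the data of Example 4.1 and put $u=u(0)$. Take $\mu_k=\rho^k$ and $\alpha_k=\sigma\mu_k^2$ with $\sigma>0$, as in [2, Proposition 5.5]. Start from $Y_0=I+\frac12uu^\top$, which satisfies the norm bound.

Suppose that $Y_k=I+c_kuu^\top$ with $0<c_k<1$. The unit vectors $x=\pm u$ minimize $F$, and they are the only unit vectors minimizing $\|xx^\top-c_kuu^\top\|_F$. Hence $\Phi(X_{k+1})=I+uu^\top$. The unconstrained minimizer of the objective in (2b) then lies in $\mathcal A$. Therefore $\hat\Theta_{k+1}=0$ and $Y_{k+1}=I+c_{k+1}uu^\top$, where

$$1-c_{k+1}=\frac{1-c_k}{1+\sigma^{-1}\rho^{-k}}.$$

So $c_k$ increases to a limit smaller than $1$, and $Y_*\ne\Phi(X_*)$ at every limit point. ■

With the conclusion read as (5a)-(5c), that statement can be repaired in two ways. One is to replace $\hat\Theta_k$ by $\Theta_k$, which gives a special case of Theorem 3.1. The other is to replace $Y_*$ by $\Phi(X_*)$. Indeed, $\mathcal P[\hat\Theta_k]=\mu_{k-1}\mathcal P[A-\Phi(X_k)]$ for $k\ge2$. If $\{\hat\Theta_k\}$ is bounded and $\mu_k\to\infty$, then $\Phi(X_*)\in\mathcal A$. The pair $(X_*,\Phi(X_*))$ is thus feasible, and so it satisfies the KKT equations.

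## 6 Concluding Remarks

The convergence theorem proved in [2] is a feasibility statement, and it follows from the single inequality (6). For the inverse eigenvalue problem it says that, under the hypotheses of Theorem 3.1, $Y_*$ has the required spectrum and the required entries. With geometrically growing penalty parameters, the limit need not be stationary for the objective that favors nonzero entries. For the basic scheme with nonsingular $D$ and bounded orthogonality multipliers, the choice $\mu_k=k+1$ yields at least one stationary limit point.
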